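# Finite but Uncomputable Criteria for Ensemble Stability of Two Tied Conventions

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study the log-linear dynamics of nearest-neighbor potential games on $\mathbf Z^d$, $d\ge2$, whose potential is maximal at exactly two pairs of strategies, $(B,B)$ and $(C,C)$. Stochastic stability does not separate these two conventions. We ask whether some rule, in the manner of risk dominance, tells which of them is ensemble stable. We prove that for each $d$ and each number $k$ of strategies there is such a rule, given by finitely many linear inequalities with integer coefficients. On $\mathbf Z^2$, however, the coefficients are not bounded by any computable function of $k$. With $k$ unrestricted, the selection problem on $\mathbf Z^2$ is undecidable, even if all strategies other than $B$ and $C$ are strictly dominated. We also construct a game with 50 strategies whose two conventions are not related by any symmetry of the payoffs. They coexist at all low noise levels on $\mathbf Z^2$, while one of them is selected in every higher dimension.

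PACS: 05.50.+q, 02.50.Le

Keywords: spatial games, ensemble stability, dominated strategies, Pirogov–Sinai theory, undecidability.

## 1. Introduction

In a spatial game, players sit on a lattice and play the same two-player game with each neighbor. Under the log-linear rule [2] they usually choose best responses and occasionally make mistakes. A convention is a configuration in which everybody uses the same equilibrium strategy. It is *stochastically stable* [3] if it keeps a positive probability when the noise vanishes in a fixed population. It is *ensemble stable* [1] if, at low noise, almost everybody follows it in all sufficiently large populations.

In potential games, the stochastically stable configurations are those of maximal potential. For two strategies this is the rule of risk dominance [4], a single linear inequality. Miękisz [1] observed that when two conventions tie, a large population may nevertheless select one of them. In his example the winner is the one from which there are more ways to deviate at the lowest cost. He also showed that a dominated strategy can change the convention followed by a large population.

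Counting the cheapest deviations may give another tie. One then counts more expensive patterns of deviations, and so on through the low-temperature expansion [5, 6]. Does this infinite sequence of tests reduce to a finite rule? If so, can the rule be found?

We answer both questions for potential games with exactly two tied conventions. The first answer is yes, in every dimension $d\geq 2$: for $k$ strategies, the outcome is determined by the signs of finitely many integer linear forms in the payoffs (Theorem 1). The second answer, on $\mathbf Z^2$, is no: the coefficients of these forms exceed every computable bound in $k$, and no algorithm finds the selected convention for all $k$ (Theorem 4). A tie may also survive all the tests without being caused by a symmetry (Theorem 3).

Undecidability is known for ground-state phase diagrams of quantum spin systems [14], for chaotic temperature dependence of classical ones [15], and for stochastic stability of cellular automata [16]. In those constructions a computation is carried out by the ground states or by the noise-free dynamics. Our games have just two ground states, both constant, and satisfy the Peierls condition. All the difficulty lies in rare mistakes. Other effects of dominated strategies on equilibrium selection are studied in [12, 13].

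The negative results rest on Slofstra's theorem on solution groups of linear systems [17]. Our games are modeled on the graphs that Atserias et al. [19] associate with such systems. Mančinska and Roberson [20] proved that these graphs can be told apart by counting homomorphisms from planar graphs exactly when a certain element of the solution group is trivial. We take from their work the idea that planarity can hide an inconsistency.

Section 2 describes the model, and Section 3 gives the finite criterion. In Section 4 we build games from linear systems and find their selection thresholds. Section 5 contains the results special to the square lattice, and Section 6 is a discussion. The longer proofs are in the appendices.

## 2. Spatial Games with Two Tied Conventions

Players occupy the torus $\Lambda=(\mathbf Z/L\mathbf Z)^d$, $d\ge2$, and choose from a set $S$ of $k$ strategies. The payoff of a player is the sum of $U(X_i,X_j)$ over the $2d$ nearest neighbors $j$. A potential game has the same dynamics as its potential, so we assume that the matrix $U$ is symmetric.

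At each step a randomly chosen player adopts a strategy with probability proportional to $e^{\beta\cdot\text{payoff}}$, where $T=1/\beta$ is the noise level. The stationary state is
$$\mu^T_\Lambda(X)\propto\exp\Big(\beta\sum_{\langle ij\rangle}U(X_i,X_j)\Big).\tag{2.1}$$
We write $X^q$ for the configuration in which everybody plays $q$.

**Definition 1.** The game is **tied** if $U(B,B)=U(C,C)$ and all other entries of $U$ are smaller. Its **costs** are $u_{ss'}=U(B,B)-U(s,s')$.

We denote by $u$ the vector of positive costs, indexed by the unordered pairs other than $BB$ and $CC$. By (2.1), in a tied game each of $X^B$ and $X^C$ has probability $1/2$ in the zero-noise limit.

**Definition 2.** $X^q$ is **low-noise ensemble stable** [1] if
$$\lim_{T\to0}\liminf_{L\to\infty}\mu_\Lambda^T(X_0=q)=1.$$
The two conventions **coexist** if $\lim_{T\to0}\lim_{L\to\infty}\mu^T_\Lambda(X_0=q)=1/2$ for both $q=B$ and $q=C$.

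**Example 1** (Example 3 of [1]). With strategies in the order $A,B,C$, let
$$U=\begin{pmatrix}1.5&0&1\\0&2&1\\1&1&2\end{pmatrix}.$$
A player in $X^C$ has two deviations costing $1$ per neighbor, while a player in $X^B$ has only one. On $\mathbf Z^2$, $X^C$ is low-noise ensemble stable.

## 3. A Finite Criterion for Ensemble Stability

**Theorem 1.** *Fix $d\ge2$ and $k\ge2$. Every tied game with $k$ strategies is of one of three types: $X^B$ is low-noise ensemble stable, $X^C$ is low-noise ensemble stable, or the two coexist. There is a finite list of linear forms with integer coefficients whose signs $(+,0,-)$ at $u$ determine the type.*

In particular, for fixed $k$ and $d$, the type of a game with rational payoffs is decidable.

To prove the theorem we collect all the tests into one power series. Introduce a variable $z_{ss'}$ for each positive cost, and put $z_{BB}=z_{CC}=1$. For a finite $V\subset\mathbf Z^d$, let $V^\circ$ be the set of sites at $\ell^\infty$-distance greater than $2$ from the complement of $V$. For $q=B,C$, define
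$$Z_q(V)=\sum_{X=q\text{ outside }V^\circ}\ \prod_{\langle ij\rangle}z_{X_iX_j}.\tag{3.1}$$
This is a polynomial with constant term $1$. Let
$$D(z)=\sum_\kappa D_\kappa z^\kappa=\lim_{V\uparrow\mathbf Z^d}\frac1{|V|}\log\frac{Z_B(V)}{Z_C(V)},\tag{3.2}$$
where the limit is taken along cubes, coefficient by coefficient. It exists by Appendix A. The formal series $D$ depends only on $k$ and $d$, and we do not claim that it converges.

Substituting $z_{ss'}=e^{-\beta u_{ss'}}$ gives the formal series $\sum_\lambda a_\lambda e^{-\lambda\beta}$, where
$$a_\lambda=\sum_{\kappa\cdot u=\lambda}D_\kappa .$$
Only finitely many $\kappa$ have $\kappa\cdot u$ below any given bound. Let $\sigma_D(u)$ be the sign of the first nonzero $a_\lambda$, and put $\sigma_D(u)=0$ if there is none.

**Proposition 1.** *If $\sigma_D(u)=1$, then $X^B$ is low-noise ensemble stable. If $\sigma_D(u)=-1$, then $X^C$ is. If $\sigma_D(u)=0$, then the two coexist, and both phases are stable at every sufficiently low noise level.*

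The first two statements are the familiar selection of a dominant ground state [5, 6]. The third needs a separate argument, since an asymptotic series cannot see a difference smaller than all its terms. All three are proved in Appendix A. Theorem 1 then follows from a general fact.

**Proposition 2.** *For any real formal power series $D$ in $r$ variables, the function $\sigma_D$ on $(0,\infty)^r$ is determined by the signs of finitely many integer linear forms.*

**Proof**: We use induction on $r$. If $r=1$ or $D=0$, then $\sigma_D$ is constant.

Otherwise, let $M$ be the set of exponents that are minimal, in the coordinatewise order, among those with $D_\kappa\ne0$. It is finite by Dickson's lemma. Put on the list the forms $(\kappa-\kappa')\cdot u$ for distinct $\kappa,\kappa'\in M$.

Suppose that none of these forms vanishes at $u$. All coordinates of $u$ are positive, so $\kappa\cdot u$ is minimized over the support of $D$ by a single exponent $\kappa\in M$. The signs of the forms identify it, and $\sigma_D(u)$ is the sign of $D_\kappa$.

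It remains to treat finitely many rational hyperplanes. Triangulate the intersection of each of them with $[0,\infty)^r$. Its part in $(0,\infty)^r$ is then a finite union of cones
$$\{t_1p_1+\dots+t_{r'}p_{r'}:\ t_j>0\},\qquad r'<r.$$
Here the $p_j$ are linearly independent vectors with nonnegative integer coordinates, and all coordinates of $\sum_jp_j$ are positive.

For such a cone, replace the $i$-th variable of $D$ by $\prod_jy_j^{(p_j)_i}$. These monomials have positive degree, so the result is a formal power series $D'$ in $r'$ variables. We have $\sigma_D(\sum_j t_jp_j)=\sigma_{D'}(t)$.

By induction, $\sigma_{D'}$ is determined by finitely many integer forms in $t$. On the cone, the $t_j$ are rational linear functions of $u$. We clear denominators and add the resulting forms to the list, together with forms that define the cone. ∎

## 4. Dominated Strategies and Linear Systems

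We now construct games in which the deciding test comes very late. Let $\Sigma$ be a system of linear equations over $\mathbf F_2$,
$$\sum_{v\in W_e}x_v=b_e,\qquad e=1,\dots,m.$$
Each $W_e$ is a nonempty finite set of variables, and every variable belongs to some $W_e$. We add a *blank* label $e=0$, with $W_0=\emptyset$ and $b_0=0$.

**Example 2.** A strategy is a triple $(e,w,x)$, where $0\le e\le m$, $w\in\mathbf F_2$, $x\in\mathbf F_2^{W_e}$, and
$$\sum_{v\in W_e}x_v=w\,b_e .$$
We call $e$ its label. The two strategies with the blank label are $B$ (with $w=0$) and $C$ (with $w=1$). All others are called *auxiliary*.

Two strategies are *compatible*, $s\sim s'$, if they have the same $w$ and agree on their common variables. The payoffs are $U=2-u$, where
$$u_{ss'}=\mathbf 1[s\not\sim s']+2\cdot\mathbf 1[s\text{ auxiliary}]+2\cdot\mathbf 1[s'\text{ auxiliary}].\tag{4.1}$$

This is a tied game with payoffs in $\{-3,\dots,2\}$. On $\{B,C\}$ it is the coordination game $\begin{pmatrix}2&1\\1&2\end{pmatrix}$. Every auxiliary strategy is strictly dominated by both $B$ and $C$.

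**Example 3.** Add to Example 2 one more strategy $A$, with
$$u_{AC}=\alpha,\qquad u_{AB}=\alpha+1,\qquad u_{As}=\alpha+2\quad\text{for all other }s,$$
where $\alpha>1$. The game is again tied, and all strategies other than $B$ and $C$ are strictly dominated by both.

**Definition 3.** A **labeling** assigns a label to each site of $\mathbf Z^d$, with finitely many labels non-blank. It is **frustrated** if one cannot choose, at every non-blank site, a solution of the equation labeling that site so that nearest neighbors agree on their common variables. Let $\nu_d(\Sigma)$ be the least number of non-blank sites in a frustrated labeling, with $\nu_d(\Sigma)=\infty$ if there is none.

A single equation has a solution, so $\nu_d\ge2$. In a frustrated labeling with $\nu_d$ non-blank sites, these sites form a connected set.

**Theorem 2.** *Let $d\geq 2$.*

*(a) In Example 2, $X^B$ is low-noise ensemble stable if $\nu_d(\Sigma)<\infty$. Otherwise the two conventions coexist.*

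*(b) In Example 3, $X^B$ is low-noise ensemble stable if $\alpha>2\nu_d(\Sigma)$, and $X^C$ is low-noise ensemble stable if $\alpha<2\nu_d(\Sigma)$.*

The proof is in Appendix B, and the idea is as follows. A group of mutually compatible deviators inside $X^B$ solves homogeneous equations. Inside $X^C$ the same group has to solve inhomogeneous ones. The numbers of solutions are equal unless the labeling is frustrated, and then only $X^B$ has any. The first advantage of $X^B$ therefore appears at the cost $4d\nu_d$. A lone $A$-player gives $X^C$ an advantage at the cost $2d\alpha$, and the cheaper of the two decides.

## 5. Undecidability on the Square Lattice

The *solution group* of $\Sigma$ [17, 18] has a generator $g_v$ for each variable and a central generator $J$. The relations say that $g_v^2=J^2=1$, that generators belonging to a common equation commute, and that
$$\prod_{v\in W_e}g_v=J^{b_e},\qquad e=1,\dots,m.$$
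We use the following result.

**Slofstra's theorem** ([17], Corollary 3.3 and its proof). *No algorithm decides, given $\Sigma$, whether $J=1$ in its solution group.*

**Proposition 3.** *We have $\nu_2(\Sigma)<\infty$ if and only if $J=1$. For $d\ge3$, we have $\nu_d(\Sigma)<\infty$ if and only if $\Sigma$ has no solution.*

The first statement is a lattice form of the van Kampen lemma for solution groups; compare [17, Sections 6 and 7] and [20]. Appendix C gives a direct proof.

**Example 4.** Take Example 2 for the magic square of Mermin and Peres [21]. Its nine variables form a $3\times3$ array. Each row and each of the first two columns sums to $0$, while the third column sums to $1$. The game has $2+6\cdot8=50$ strategies.

**Theorem 3.** *In Example 4, the two conventions coexist on $\mathbf Z^2$, whereas $X^B$ is low-noise ensemble stable on $\mathbf Z^d$ for every $d\ge3$. No permutation of the strategies that preserves $U$ takes $B$ to $C$.*

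**Proof**: Adding the six equations gives $0=1$, so the system has no solution. On the other hand, send $J$ to $-I$ and the nine generators to the following products of Pauli matrices:
$$\begin{matrix}I\otimes\mathsf Z&\mathsf Z\otimes I&\mathsf Z\otimes\mathsf Z\\ \mathsf X\otimes I&I\otimes\mathsf X&\mathsf X\otimes\mathsf X\\ \mathsf X\otimes\mathsf Z&\mathsf Z\otimes\mathsf X&\mathsf Y\otimes\mathsf Y\end{matrix}$$
All the relations hold, so $J\ne1$. The first statement follows from Proposition 3 and Theorem 2(a). A payoff-preserving permutation taking $B$ to $C$ would make them equally frequent on $\mathbf Z^3$, which they are not. ∎

Let $h(k)$ be the least $h$ such that, for $d=2$, some list as in Theorem 1 has all its coefficients in $[-h,h]$.

**Theorem 4.** *Let $d=2$.*

*(a) No algorithm decides whether $X^B$ is low-noise ensemble stable in a given tied game. This remains true if the payoffs lie in $\{-3,\dots,2\}$ and all strategies other than $B$ and $C$ are strictly dominated by both.*

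*(b) The function $h(k)$ is finite for every $k$, but it is not bounded by any computable function. In particular, no algorithm produces a list as in Theorem 1 from $k$.*

**Proof**: (a) The game of Example 2 is computable from $\Sigma$. By Theorem 2(a) and Proposition 3, $X^B$ is low-noise ensemble stable in it exactly when $J=1$. Now apply Slofstra's theorem.

(b) Finiteness is Theorem 1. Suppose that $J=1$, so that $\nu=\nu_2(\Sigma)$ is finite. Let $k$ be the number of strategies in Example 3, and take a list with coefficients bounded by $h(k)$.

Each cost in Example 3 is $j$ or $\alpha+j$ for an integer $0\le j\le5$. Along this family of games, a form on the list therefore equals $p\alpha+p'$, with integers $p,p'$ and $|p'|\le5k^2h(k)$.

By Theorem 2(b), the type changes at $\alpha=2\nu$. Hence some form with $p\ne0$ vanishes there, and
$$2\nu_2(\Sigma)=|p'/p|\le5k^2h(k).\tag{5.1}$$

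Suppose that $h$ had a computable upper bound. Given any $\Sigma$, we could list, up to translation, all connected labelings of the size allowed by (5.1), and test each for frustration by Gaussian elimination. We would find a frustrated one exactly when $J=1$. This contradicts Slofstra's theorem. ∎

## 6. Discussion

For two tied conventions, ensemble stability is governed by a rule of the same kind as risk dominance: finitely many linear comparisons of payoffs. The two rules differ in size. On the square lattice, a selection threshold can be set by the smallest planar diagram proving a relation in a finitely presented group, and such diagrams have no computable bound. Deleting the strictly dominated strategies from our examples leaves a perfectly symmetric $2\times2$ game, so the whole effect is due to strategies that are never best responses.

In the language of lattice gases, the dominant ground state cannot be computed in general, even for isotropic nearest-neighbor interactions on $\mathbf Z^2$ with two constant ground states. Example 4 shows that coexistence over a whole interval of temperatures need not come from a permutation symmetry of the spin values.

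Two questions remain open here. We proved Theorem 1 for two tied conventions only, and the argument of Appendix A does not cover a third one that loses the competition. We proved Theorem 4 for $d=2$ only. For $d\ge3$ the type of Example 2 is decided by Gaussian elimination, and we do not know whether the type of a general tied game is decidable.

## Appendix A

We prove Proposition 1. Rescaling $u$ only rescales $T$, so we assume that all positive costs are at least $1$. Put $c=3^{-d}$.

**Contours.** We use the standard construction [11, Chapter 7]. Connectedness and diameters refer to the $\ell^\infty$ metric.

A site is *correct* if the configuration is identically $B$ or identically $C$ on the cube of radius $1$ around it. A *contour* $\gamma$ is a finite connected component of incorrect sites, together with the strategies on it. We write $|\gamma|$ for its number of sites.

Each component of the complement of $\gamma$ is marked $B$ or $C$ by the strategy along its boundary. The *type* $q$ of $\gamma$ is the mark of the unbounded component. Let $q'$ be the other convention, and let $I(\gamma)$ be the union of the components marked $q'$.

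Let $\partial V$ be the set of edges leaving $V$. Every edge leaving $I(\gamma)$ ends in $\gamma$. Every coordinate line meeting $I(\gamma)$ contains such an edge and at most $\operatorname{diam}\gamma$ sites of $I(\gamma)$. Hence
$$|\partial I(\gamma)|\le2d|\gamma|,\qquad|I(\gamma)|\le\operatorname{diam}\gamma\cdot|\partial I(\gamma)|.\tag{A.1}$$
Contours inside $I(\gamma)$ have smaller diameter than $\gamma$.

Let $\rho(\gamma)$ be the product of the $z_{X_iX_j}$ over the edges of $\gamma$. The cube around each site of $\gamma$ contains an edge of positive cost, and this edge lies in $\gamma$. So the monomial $\rho(\gamma)$ has degree at least $c|\gamma|$. For $V$ with connected complement we have
$$Z_q(V)=\sum\prod_\gamma K(\gamma),\qquad K(\gamma)=\rho(\gamma)\frac{Z_{q'}(I(\gamma))}{Z_q(I(\gamma))}.\tag{A.2}$$
The sum runs over families of contours of type $q$ in $V$, at distance greater than $1$ from each other and from the complement of $V$.

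Put $z=e^{-\beta u}$, allowing $\beta$ to be complex. Call $\gamma$ *regular* at $\beta$ if
$$Z_q(I(\gamma))\ne0\quad\text{and}\quad|Z_{q'}(I(\gamma))|\le e^{|\partial I(\gamma)|}\,|Z_q(I(\gamma))|.$$
By (A.1), if $\operatorname{Re}\beta\ge4d/c$, then a regular contour satisfies $|K(\gamma)|\le e^{-\tau|\gamma|}$ with $\tau=c\operatorname{Re}\beta/2$.

We need two standard results.

**Cluster expansion** [10, 11]. There is $\tau_0=\tau_0(k,d)\ge8$ with the following property. Give the contours of one type translation-invariant complex weights bounded by $e^{-\tau|\gamma|}$, where $\tau\ge\tau_0$. Then the sum in (A.2), taken with these weights, is nonzero. Its logarithm is an absolutely convergent sum over clusters of contours, and equals
$$\psi|V|+R,\qquad|\psi|\le\tfrac12,\quad|R|\le\tfrac14|\partial V|.$$
The *pressure* $\psi$ is the sum over clusters taken up to translation. Clusters of total size greater than $n$ contribute to it at most $e^{-\tau n/2}$ in absolute value.

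**Pirogov–Sinai theory** [7, 8, 9]. For all large real $\beta$ there are translation-invariant truncated weights $0\le K'(\gamma)\le e^{-c\beta|\gamma|/2}$, equal to $K(\gamma)$ on regular contours, with the following property. Let $\psi'_B,\psi'_C$ be their pressures, and call the phase $q$ *stable* if $\psi'_q=\max(\psi'_B,\psi'_C)$. A stable phase has a Gibbs state $\mu_q$, and $\mu_q(X_0\ne q)$ is bounded by a quantity tending to $0$ as $\beta\to\infty$. As $L\to\infty$, the law of $X_0$ under $\mu^T_\Lambda$ converges to the equal-weight average of its laws under the stable $\mu_q$.

**The formal series.** Each $K(\gamma)$ is analytic at $z=0$ and has no terms of degree below $c|\gamma|$. In the formal cluster expansion of $\log Z_q(V)$, each coefficient therefore receives contributions from finitely many clusters up to translation. This shows that the limit (3.2) exists and is the difference of the two formal pressures.

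Let $\psi_q^{(n)}$ be the pressure with the weights $K(\gamma)$ for $\operatorname{diam}\gamma\le n$ and zero weights otherwise. Put $\Delta_n=\psi^{(n)}_B-\psi_C^{(n)}$. Only finitely many contours up to translation are involved, so $\Delta_n$ is analytic near $z=0$. A contour of diameter greater than $n$ has more than $n$ sites, so the Taylor series of $\Delta_n$ agrees with $D$ in degrees up to $cn$. Thus, for fixed $n$,
$$\Delta_n(\beta)=\sum_{\lambda\le cn}a_\lambda e^{-\lambda\beta}+O(e^{-cn\operatorname{Re}\beta})\qquad\text{as }\operatorname{Re}\beta\to\infty,\tag{A.3}$$
uniformly in $\operatorname{Im}\beta$.

**The case $\sigma_D(u)\ne0$.** Let $a_\lambda$ be the first nonzero coefficient, and fix $n>4\lambda/c$. For large real $\beta$, all contours of diameter at most $n$ are regular, because their ratios in (A.2) tend to $1$. Hence $|\psi'_q-\psi_q^{(n)}|\le e^{-c\beta n/4}$. By (A.3),
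$$\psi'_B-\psi'_C=a_\lambda e^{-\lambda\beta}(1+o(1)).$$
So exactly one phase is stable for all large $\beta$, namely the one indicated by the sign of $a_\lambda$.

**The case $\sigma_D(u)=0$.** Define
$$\beta_0=\frac{\max(4d,2\tau_0)}c,\qquad\beta_{j+1}=\beta_j+\frac{j+4}{c\,2^j}.$$
This sequence increases to $\beta_\infty=\beta_0+10/c$. We show by induction on $j$ that *all contours of diameter at most $2^j$ are regular in the half-plane $\operatorname{Re}\beta\ge\beta_j$.* For $j=0$ this holds because $I(\gamma)$ is empty.

Assume the claim for $j$. By the cluster expansion, $\Delta_{2^j}$ is analytic and bounded by $1$ in the half-plane $\operatorname{Re}\beta\ge\beta_j$. All $a_\lambda$ vanish, so by (A.3) the function
$$\Delta_{2^j}(\beta)\,e^{c2^j(\beta-\beta_j)}$$
is bounded there as well. Its modulus on the boundary line is at most $1$. By the Phragmén–Lindelöf principle, its modulus is at most $1$ everywhere in the half-plane. Consequently,
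$$|\Delta_{2^j}(\beta)|\le e^{-(j+4)}\le2^{-j-4}\qquad\text{for }\operatorname{Re}\beta\ge\beta_{j+1}.\tag{A.4}$$

Fix such a $\beta$. Suppose that all contours of diameter at most $n$ are regular, where $2^j\le n<2^{j+1}$. The tail bound of the cluster expansion, with $\tau\ge8$, gives
$$|\Delta_n-\Delta_{2^j}|\le2e^{-4\cdot2^j}\le2^{-j-4}.$$
Together with (A.4), this yields $(n+1)|\Delta_n|\le1/4$.

Let $\gamma$ have diameter $n+1$, and put $I=I(\gamma)$. All contours in $I$ have diameter at most $n$. So $Z_B(I)$ and $Z_C(I)$ are nonzero, and by (A.1),
$$\left|\log\frac{Z_B(I)}{Z_C(I)}\right|\le|I|\,|\Delta_n|+\tfrac12|\partial I|\le|\partial I|.$$
Thus $\gamma$ is regular. Raising $n$ one step at a time proves the claim for $j+1$.

For real $\beta\ge\beta_\infty$, all contours are therefore regular. For large $\beta$ we then have $K'=K$, and $\psi'_q=\lim|V|^{-1}\log Z_q(V)$ along cubes. This limit does not depend on the boundary condition $q$. Both phases are stable, and the conventions coexist. ∎

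## Appendix B

We prove Theorem 2 by computing $\sigma_D(u)$. Let $V$ be a cube, let $E$ be the set of edges meeting $V^\circ$, and put $y=e^{-\beta}$. The number $a_\lambda$ is the limit of the coefficient of $y^\lambda$ in $|V|^{-1}\log(Z_B(V)/Z_C(V))$. Both partition functions have constant term $1$, so the logarithm has the same leading term as $Z_B(V)-Z_C(V)$.

**(a)** Let $|\ell|$ be the number of non-blank sites of a labeling $\ell$. By (4.1), a configuration with labeling $\ell$ has the weight
$$y^{4d|\ell|}\prod_{\langle ij\rangle\in E}\big(y+(1-y)\mathbf 1[X_i\sim X_j]\big).$$
Expanding the product in the manner of Fortuin and Kasteleyn [22], we get
$$Z_q(V)=\sum_\ell\sum_{F\subset E}y^{4d|\ell|+|E\setminus F|}(1-y)^{|F|}N_q(\ell,F).\tag{B.1}$$
Here $\ell$ is blank outside $V^\circ$. The number $N_q(\ell,F)$ counts the configurations with labeling $\ell$ that equal $q$ outside $V^\circ$ and are compatible across every edge of $F$.

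The strategies with a given label form a vector space over $\mathbf F_2$, and compatibility is a linear condition. So $N_B$ counts the solutions of a homogeneous linear system. The number $N_C$ counts the solutions of the same system with the boundary value $w=1$ in place of $w=0$. It follows that $N_B\ge1$, and that $N_C$ equals either $N_B$ or $0$.

If $\ell$ is not frustrated, there is a configuration with $w\equiv1$ that is compatible across all edges. Then $N_C=N_B$ for every $F$. If $\ell$ is frustrated and $F=E$, then $N_C=0$, since compatibility across all edges forces $w\equiv1$.

Suppose that $\nu_d=\infty$. Then $Z_B(V)=Z_C(V)$ for every cube, and $\sigma_D(u)=0$.

Suppose that $\nu_d<\infty$. By (B.1), $Z_B(V)-Z_C(V)$ has no terms of order below $4d\nu_d$. The coefficient of $y^{4d\nu_d}$ is the sum of $N_B(\ell,E)$ over frustrated labelings with $|\ell|=\nu_d$. The translates of one such labeling already contribute at least $(1-o(1))|V|$. Hence $a_\lambda=0$ for $\lambda<4d\nu_d$, while $a_{4d\nu_d}\ge1$. So $\sigma_D(u)=1$.

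**(b)** Configurations without $A$ contribute as in (a). A configuration containing $A$ costs at least $2d\alpha$, because each edge at an $A$-player costs at least $\alpha$.

Equality requires that all neighbors of that player use $C$ and that all other edges cost nothing. Since $\mathbf Z^d$ with one site removed is connected, the configuration is then $X^C$ with a single $A$. Thus the new strategy adds to $Z_B(V)-Z_C(V)$ the term $-|V^\circ|\,y^{2d\alpha}$ and terms of higher order.

Comparing with (a), we obtain $\sigma_D(u)=1$ if $2d\alpha>4d\nu_d$, and $\sigma_D(u)=-1$ if $2d\alpha<4d\nu_d$. Proposition 1 completes the proof of both parts. ∎

## Appendix C

We prove Proposition 3.

**A frustrated labeling of $\mathbf Z^2$ gives $J=1$.** Let $\ell$ be frustrated. Consider unknowns $x^i_v$, $v\in W_{\ell(i)}$, subject to the equation $\ell(i)$ at each site $i$, and to $x^i_v+x^j_v=0$ for neighbors $i,j$ and their common variables $v$. This finite system is inconsistent, so some of its equations add up to $0=1$.

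Let $\epsilon_i\in\mathbf F_2$ record whether the equation at $i$ is used. Let $F_{ij}$ be the set of variables whose agreement equation on $\langle ij\rangle$ is used. Then each $v\in W_{\ell(i)}$ belongs to $\epsilon_i$ of the four sets $F_{ij}$, modulo $2$. Moreover $\sum_i\epsilon_ib_{\ell(i)}=1$.

Attach the group element $\prod_{v\in F_{ij}}g_v$ to the edge $\langle ij\rangle$. The four elements at a site $i$ commute and square to $1$, and their product is $J^{\epsilon_ib_{\ell(i)}}$. Hence
$$g_{\rm left}\,g_{\rm down}=J^{\epsilon_ib_{\ell(i)}}\,g_{\rm up}\,g_{\rm right}.\tag{C.1}$$

Fix a row of the lattice and multiply, from left to right, the elements on the vertical edges just below it. Horizontal edges far to the left and to the right carry $1$. So applying (C.1) site by site turns this product into the corresponding product just above the row, multiplied by the factors $J^{\epsilon_ib_{\ell(i)}}$ of the row.

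The products far below and far above are both $1$. Passing through all the rows, we obtain $J=1$.

**The relation $J=1$ gives a frustrated labeling of $\mathbf Z^2$.** Consider pairs $(\omega,\theta)$, where $\omega$ is a word in the variables and $\theta\in\mathbf F_2$. We multiply pairs by concatenating the words and adding the second coordinates.

A *move* with label $e$ replaces a subword $\omega_1$ by a word $\omega_2$, both possibly empty and both written in the letters of $W_e$. We require that all letters of $W_e$ occur in $\omega_1\omega_2$ with the same parity $\epsilon$. The move adds $\epsilon b_e$ to $\theta$.

Moves are reversible, and the classes of pairs connected by moves form a monoid. In it, the classes of $(v,0)$ and $(\emptyset,1)$ satisfy the defining relations of $g_v$ and $J$. Therefore, if $J=1$, a finite sequence of moves leads from $(\emptyset,0)$ to $(\emptyset,1)$.

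Write the successive words on horizontal lines and draw a vertex for each move. For each occurrence of a letter, draw a strand from the move that creates it to the move that removes it. Strands keep their left-to-right order, so this is a planar multigraph. Its vertices are labeled by equations, and each strand carries a variable common to the equations at its ends.

Suppose that solutions of these equations could be chosen so as to agree along all strands. At a vertex with label $e$ and parity $\epsilon$, the values on the incident strands add up to $\epsilon b_e$. Sum over all vertices. Each strand is counted twice, so the total is $0$. But the total is also the change of $\theta$, which is $1$. So no such choice exists.

Every finite planar graph is a minor of a square grid [23]. We can thus represent the vertices by disjoint finite connected subsets of $\mathbf Z^2$, adjacent whenever the vertices are adjacent. Give each subset the label of its vertex, and leave the other sites blank. Agreement between neighbors would make the chosen solution constant on each subset, and would give agreement along all strands. Hence this labeling is frustrated.

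**Dimensions $d\ge3$.** If $\Sigma$ has a solution, its restrictions show that no labeling is frustrated.

Suppose that it has none. In a three-dimensional coordinate subspace, for $1\le e,e'\le m$, give the site $(e',e,0)$ the label $e$ and the site $(e',e,1)$ the label $e'$. The sites with label $e$ form a row and a column, joined by the edge between $(e,e,0)$ and $(e,e,1)$. Any two labels occur at some pair of neighboring sites. A choice of solutions agreeing between neighbors would therefore combine into a solution of $\Sigma$. So this labeling is frustrated. ∎
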